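# Efficient estimation of average treatment effects after joint dimension reduction with more than $n^{1/2}$ covariates

Claude

*Autonomous unpublished manuscript*

## Summary

Under joint sufficient dimension reduction, the propensity score and the outcome regressions depend on $p$ covariates through $d$ unknown linear indices. Efficient estimation of the average treatment effect has been established in this model for fixed $p$, and the usual first-order arguments extend only to $p=o(n^{1/2})$. We find the largest polynomial growth of $p$ that permits efficiency. We assume unconfoundedness, overlap, subexponential tails, a locally regular index density and a subspace that is identified with nondegenerate information. The dimension $d$ is fixed, and the unknown link functions lie in a known Hölder ball of order $s>\max[1,\,d/4,\,\{1+(1+4d)^{1/2}\}/4]$. Neither sparsity nor knowledge of the covariate distribution is required. If $p\le n^\kappa$ with $\kappa<1-1/(2s)$, we construct an estimator that is uniformly asymptotically normal and attains the semiparametric efficiency bound. If $p=\lfloor n^\kappa\rfloor$ with $1-1/(2s)<\kappa<1$, no estimator is uniformly $n^{1/2}$-consistent, even with standard normal covariates. For every $0<\kappa<1$, the minimax error has exponent $\min\{1/2,\,s(1-\kappa)\}$.

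*Some key words:* Bias reduction; High-dimensional confounder; Joint central subspace; Minimax rate; Multiple-index model; Semiparametric efficiency.

## 1. Introduction

Unconfoundedness is more credible when many covariates are recorded, but nonparametric adjustment for many covariates is rarely feasible. Huang & Chan (2017) addressed this by assuming that the treatment and each potential outcome depend on the covariates through a common $d$-dimensional subspace. They estimated the subspace by crossvalidation, and their Theorem 3 shows that kernel imputation on the estimated indices attains the efficiency bound of Hahn (1998). The number $p$ of covariates is fixed in that theorem, and the kernel has order greater than $\max\{2,(d+2)/2\}$.

Related estimators for fixed $p$ were studied by Luo et al. (2017) and Ghosh et al. (2021), and Choi et al. (2026) considered nonlinear reductions. Ma et al. (2019) and Wang et al. (2026) allowed large $p$ by making the indices sparse. Without sparsity, estimating the indices contributes an error of order $(p/n)^{1/2}$ to each nuisance function. The product condition of Chernozhukov et al. (2018) then requires $p=o(n^{1/2})$. So does the sharper bound of Gu et al. (2026), which contains the square of the stochastic error.

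The restriction $p=o(n^{1/2})$ has been relaxed when the nuisance models are linear or generalized linear (Celentano & Wainwright, 2023; Chen et al., 2024), and for parametric estimating equations (Lin et al., 2024). For functionals of smoothness $s$ in parametric models of dimension $n^\kappa$, efficiency is possible when $\kappa<1-1/s$ (Koltchinskii, 2022). Higher-order influence functions give efficiency for nonparametric nuisance functions of $d$ known variables when $s>d/4$ (Robins et al., 2008; Liu et al., 2017). To our knowledge, none of these results covers unknown links of unknown dense indices under an unknown covariate distribution.

In this paper we extend the efficiency theorem of Huang & Chan (2017) to $p\le n^\kappa$ for every $\kappa<1-1/(2s)$, and we show that this exponent cannot be increased. The conditions, given in §2·1, include a lower bound on $s$ and a dimension-free version of identifiability of the subspace. With twice-differentiable links and $d\le7$, for example, $p$ may be almost $n^{3/4}$. As $s$ increases, the admissible exponent approaches one.

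The construction uses three existing ideas:

- Evaluation of a Taylor polynomial at independent copies of an estimator is due to Nemirovski (2000); see also Koltchinskii & Li (2023) and Chang & Kuchibhotla (2026).
- Repeated correction with an estimated inverse Gram matrix underlies the estimators of Liu et al. (2017).
- Fitting the two nuisance functions on separate samples follows Newey & Robins (2018).

The first idea needs an unbiased estimator of the parameter. None is available here, because the basis matrix and the links must be estimated together. We obtain a nearly unbiased one by a recursion whose expectation follows a deterministic Newton-type iteration exactly. The lower bound combines the perturbations of Robins et al. (2009) with the principle, familiar from smooth functional estimation, that oscillations finer than the estimation error of a parameter cannot be located.

## 2. Joint sufficient dimension reduction in high dimensions

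### 2·1. Notation and model construction

We observe $n$ independent copies of $(T,Y,X)$, where $T$ is binary, $X\in\mathbb R^p$ and $Y=TY(1)+(1-T)Y(0)$. The target is $\tau=E\{Y(1)-Y(0)\}$. For $k=0,1$, put
$$T^{[k]}=1(T=k),\qquad m_k(X)=E(Y\mid T=k,X),\qquad w_k(X)=1/\mathrm{pr}(T=k\mid X),$$
and write $\pi=1/w_1$ for the propensity score.

*Assumption* 1. The treatment $T$ is independent of $\{Y(0),Y(1)\}$ given $X$.

Under this assumption the variable
$$\chi=\sum_{k=0}^1(2k-1)\big[m_k(X)+T^{[k]}w_k(X)\{Y-m_k(X)\}\big]\tag{1}$$
has mean $\tau$. Its variance $\sigma^2_{\rm eff}$ is the efficiency bound (Robins et al., 1994; Hahn, 1998), and Theorem 2 of Huang & Chan (2017) shows that their joint model does not lower it.

Each of the four nuisance functions equals $E(U\mid X)/E(S\mid X)$ for an observable pair $(S,U)$. The pair is $(T^{[k]},T^{[k]}Y)$ for $m_k$ and $(T^{[k]},1)$ for $w_k$. To help identify the subspace, one may add a fixed number of pairs with $S=1$ and $U$ a function of $(T,Y)$, such as $T1(Y\le y)$. We denote the resulting list by $\{(S_a,U_a)\}$.

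We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ for the Frobenius norm of a basis matrix or the $L^2$ norm of a function of $X$. The $L^2$ inner product is $\langle\cdot,\cdot\rangle$, and $\mathcal O(z,\rho)$ is the closed ball with centre $z$ and radius $\rho$. Fix $s>1$ and let $J=\lceil s\rceil-1$. The class $\mathcal H(s,M)$ consists of the functions on $\mathbb R^d$ whose derivatives of orders $0,\ldots,J$ are bounded by $M$, and whose $J$th derivative is Hölder continuous with exponent $s-J$ and constant $M$.

*Assumption* 2 (Joint index model). There is a $p\times d$ matrix $B_0$ with orthonormal columns, $1\le d<p$, such that, with $Z=B_0^{\rm T}X$, for every $a$ and $l\ge1$,
$$E(S_a\mid X)\ge1/M,\qquad E(U_a\mid X)=E(S_a\mid X)g_a(Z),\qquad E(|U_a|^l\mid X)\le l!M^l,$$
where $g_a\in\mathcal H(s,M)$.

*Assumption* 3 (Covariates). For every unit vector $u$, $E\exp(|u^{\rm T}X|/M)\le2$. The index $Z$ has a density $f$ with support $\Omega$. For $z\in\Omega$ and $0<\rho\le\{M(1+|z|)\}^{-1}$, the set $\Omega\cap\mathcal O(z,\rho)$ has volume at least $\rho^d/M$, and $f$ varies on it by a factor of at most $M$.

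*Assumption* 4 (Identification). For every $p\times d$ matrix $B$ with orthonormal columns,
$$\sum_aE\,\mathrm{var}\{g_a(Z)\mid B^{\rm T}X\}\ge\|(I-BB^{\rm T})B_0\|^2/M.\tag{2}$$
If also $\|B-B_0\|\le1/M$, then for every $p\times d$ matrix $\Delta$ with $B^{\rm T}\Delta=0$,
$$\sum_aE\,\mathrm{var}\{\nabla g_a(Z)^{\rm T}\Delta^{\rm T}X\mid B^{\rm T}X\}\ge\|\Delta\|^2/M.\tag{3}$$

Let $\mathcal P$ be the class of laws satisfying Assumptions 1–4. The numbers $s$, $d$ and $M$ are fixed, whereas $p\le n^\kappa$ for some $\kappa\in(0,1)$.

*Remark* 1. The joint model of Huang & Chan (2017) implies the index structure in Assumption 2. Assumption 3 relaxes the strong density condition of Audibert & Tsybakov (2007) by letting $f$ decay in the tails. It covers normal indices, and densities bounded above and below on a compact convex set. The density need not be continuous.

*Remark* 2. Inequality (2) is a quantitative form of identifiability. Inequality (3) plays the role of the nonsingular matrix $V(B_0)$ in Theorem 1 of Huang & Chan (2017), here required uniformly in $p$ and near $B_0$. Only the sums over $a$ must be nondegenerate, so different responses may identify different directions. The Appendix verifies both inequalities when $X\sim N(0,I)$ and one link has a fixed nonsingular mean Hessian.

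### 2·2. Initial estimation of the basis and dimension

Let $L=\log n$. We write $A\lesssim A'$ if $A\le CL^CA'$ for all large $n$, with $C$ not depending on $p$ or on the law in $\mathcal P$. A quantity is called negligible if it is $O(n^{-K})$ for every $K$, uniformly in the same sense. We set aside a fixed number of disjoint folds of size $N=\lfloor n/L\rfloor$, and write $\mathbb P$ for the average over the fold in use.

Let $\mathcal N_d$ be a finite set of pairs $(B,g)$, where $B$ has $d$ orthonormal columns and $g=(g_a)$ has components in $\mathcal H(s,M)$. We require it to approximate every such pair within $1/n$ in $B$, and within $n^{-s/(2s+d)}$ in each $g_a$ uniformly on $\mathcal O(0,L^2)$. By the volume bound for matrices and the entropy bound for Hölder balls (van der Vaart & Wellner, 1996, Theorem 2.7.1), it can be chosen with $\log|\mathcal N_d|\lesssim p+n^{d/(2s+d)}$.

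*Step* 1. On the first fold, let $(\hat B,\hat g)$ minimize
$$\sum_a\mathbb P\{S_ag_a(B^{\rm T}X)^2-2U_ag_a(B^{\rm T}X)\}$$
over $\mathcal N_d$, and denote the minimum by $Q_d$.

If only a fixed upper bound $\bar d$ on $d$ is known, let $\hat d$ be the smallest $d'\in\{1,\ldots,\bar d\}$ with $Q_{d'}\le\min_{d''\le\bar d}Q_{d''}+1/L$.

**Proposition 1.** *Let $\delta=n^{-(1-\kappa)/2}+n^{-s/(2s+d)}$. Under Assumptions* 1–4, *with probability $1-O(1/n)$ we have $\hat d=d$ and*
$$\|(I-\hat B\hat B^{\rm T})B_0\|+\sum_a\|\hat g_a(\hat B^{\rm T}X)-g_a(Z)\|\lesssim\delta.\tag{4}$$

We may therefore treat $d$ as known. Proposition 1 is a standard least squares bound. The later steps use the initial estimator only through (4) and the membership $\hat g_a\in\mathcal H(s,M)$.

### 2·3. Estimation of the conditional effects with reduced bias

Choose constants $\gamma$ and $\xi$ with
$$0<\gamma<\gamma_*=\min\Big(\frac{1-\kappa}2,\ \frac s{2s+d},\ \frac1d\Big),\qquad\max(1/2,\,2\gamma,\,d\gamma)<\xi<1.$$
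The smallest bandwidth will be $h=n^{-\gamma}$, and the smallest cell probability will be of order $\lambda=n^{-\xi}$. Put
$$b=h^s+\lambda^{1/2},\qquad\epsilon=\delta+b,\qquad\nu=\epsilon/h+(n\lambda)^{-1/2}+\epsilon^{\min(1,s-1)}.$$
Then $\nu=O(n^{-c})$ for some $c>0$. Fix an even integer $t_0$ such that $\nu^{t_0/2}\le n^{-1/2}$ for large $n$. Write $V=\hat B^{\rm T}X$ and $v=\hat B^{\rm T}x$.

*Step* 2. On the second fold, call a ball eligible if it satisfies three conditions:

- its centre is an observed $V_i$ with $|V_i|\le L^2$;
- its radius is one of $h,2h,4h,\ldots$ and is at most $L^{-4}$;
- it contains at least $N\lambda$ of the observed indices.

Scan the eligible balls in order of increasing radius, and keep each one that is disjoint from those already kept. Denote the kept balls by $\mathcal O(v_j,\rho_j)$. The cell $C_j$ consists of $\mathcal O(v_j,\rho_j)$ and of the points outside all kept balls for which $j$ is the first index with $|v-v_j|\le L\rho_j$. Let $\mathcal X=\{x:v\in\bigcup_jC_j,\ |x|\le L^2p^{1/2}\}$.

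The working parameter is $\theta=(q,\Delta)$. Here $q=(q_{aj})$ contains one polynomial of degree at most $J$ for each response and cell, and $\Delta$ is a $p\times d$ matrix with $\hat B^{\rm T}\Delta=0$. For $x\in\mathcal X$ with $v\in C_j$, define
$$F_a(\theta)(x)=q_{aj}(v+\Delta^{\rm T}x).$$
The cell is chosen by the initial index and does not move with $\Delta$, so $F_a(\theta)(x)$ is a polynomial in $\theta$. All fitted functions and features are set to zero outside $\mathcal X$.

*Step* 3. Let $q^0_{aj}$ be the Taylor polynomial of degree $J$ of $\hat g_a$ at $v_j$, and let $\theta^0=(q^0,0)$. Define feature vectors $\Lambda_a$ by
$$\Lambda_a(x)^{\rm T}\theta=q_{aj}(v)+\nabla q^0_{aj}(v)^{\rm T}\Delta^{\rm T}x\qquad(x\in\mathcal X,\ v\in C_j).$$
On the third fold compute $\hat\Gamma=\sum_a\mathbb P(S_a\Lambda_a\Lambda_a^{\rm T})$. For $y=(y_q,y_\Delta)$, define
$$Hy=\big\{\hat\Gamma_{qq}^{-1}y_q,\ (\hat\Gamma^{-1}y)_\Delta\big\}.$$
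If there are no cells or $\hat\Gamma$ is singular, the final estimator is set to zero.

*Step* 4. A draw of level zero is $\theta^0$. Given $J+1$ draws $\theta^{(i)}=(q^{(i)},\Delta^{(i)})$ $(i=0,\ldots,J)$ of level $t$, computed from disjoint folds, define a fit of level $t$ by
$$\hat F_a(x)=\sum_{l=0}^J\frac1{l!}D^lq^{(0)}_{aj}(v)\big[\Delta^{(1){\rm T}}x,\ldots,\Delta^{(l){\rm T}}x\big]\qquad(x\in\mathcal X,\ v\in C_j),\tag{5}$$
where $D^l$ is the $l$th derivative viewed as a multilinear form. Using one new fold, define a draw of level $t+1$ by
$$\theta^{(0)}+H\sum_a\mathbb P\{\Lambda_a(U_a-S_a\hat F_a)\}.\tag{6}$$

A fit of level $t_0$ uses a bounded number of folds. Given the first three folds, let $\bar\theta_t$ be the mean of a draw of level $t$. Independence and Taylor's formula for polynomials give $E\hat F_a(x)=F_a(\bar\theta_t)(x)$ exactly. Thus the noise in the estimated indices creates no bias in (5).

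**Proposition 2.** *Under Assumptions* 1–4, *there is an event of probability $1-O(1/n)$, determined by the first three folds, on which a fit of level $t_0$ has the following properties for every $a$. Moments are conditional on those folds.*

(i) *The bias satisfies $\|E\hat F_a-g_a(B_0^{\rm T}\cdot)\|\lesssim b$.*

(ii) *For every square-integrable function $u$, $\mathrm{var}\langle u,\hat F_a\rangle\lesssim\|u\|^2/n$.*

(iii) *Outside a set of $x$ of negligible probability, $|E\hat F_a(x)|\lesssim1$ and $\mathrm{var}\,\hat F_a(x)\lesssim\nu^2$. For all $x$, $E\hat F_a(x)^2\le n^C$.*

The fit may have much larger error than $b$. Part (ii) shows that most of this error disappears when the fit is integrated against an independent function.

## 3. Efficient estimation of average treatment effects

### 3·1. The estimator and its asymptotic distribution

Compute two fits of level $t_0$ that share the first three folds and otherwise use disjoint folds. Take $\hat m_0$ and $\hat m_1$ from the first fit, and $\hat w_0$ and $\hat w_1$ from the second. Substitute them in (1) to obtain $\hat\chi$. Let $\hat\tau$ and $\hat\sigma^2$ be the sample mean and variance of $\hat\chi$ over the $n\{1-O(1/L)\}$ observations that belong to no fold. Put
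$$s_d=\max\Big\{1,\ \frac d4,\ \frac{1+(1+4d)^{1/2}}4\Big\}.$$
Thus $s_1=s_2=1$, $s_d=d/4$ for $d\ge6$, and $s_d<\max\{2,(d+2)/2\}$ for every $d$.

**Theorem 1.** *Let $s>1$ and $p\le n^\kappa$ with $0<\kappa<1$. Uniformly over $\mathcal P$,*
$$\hat\tau=\frac1n\sum_{i=1}^n\chi_i+O_{\rm p}\{n^{-2s\gamma}(\log n)^C\}+o_{\rm p}(n^{-1/2}),\qquad\hat\sigma^2-\sigma^2_{\rm eff}=o_{\rm p}(1).\tag{7}$$
*Suppose further that*
$$s>s_d,\qquad\kappa<1-\frac1{2s}.$$
*Then $\gamma_*>1/(4s)$. For any $\gamma\in(1/(4s),\gamma_*)$, both $n^{1/2}(\hat\tau-\tau)/\sigma_{\rm eff}$ and $n^{1/2}(\hat\tau-\tau)/\hat\sigma$ converge in distribution to $N(0,1)$, uniformly over the laws in $\mathcal P$ with $\sigma_{\rm eff}\ge1/M$.*### 3·2. The largest admissible number of covariates

For the lower bound we take the list of responses to consist of the four basic pairs.

**Theorem 2.** *Let $s>1$, $0<\kappa<1$ and $p=\lfloor n^\kappa\rfloor$, and let $M$ exceed a constant depending only on $s$ and $d$. For every $\varepsilon>0$,*
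$$\liminf_{n\to\infty}\ \inf_{\tilde\tau}\ \sup_{\mathcal P}\ \mathrm{pr}\big\{|\tilde\tau-\tau|\ge n^{-s(1-\kappa)-\varepsilon}\big\}\ge\frac12,$$
*where the infimum is over all estimators. This remains true if $X$ is known to be $N(0,I)$ and the outcomes are binary.*

Uniform $n^{1/2}$-consistency is therefore impossible when $\kappa>1-1/(2s)$. When $s>s_d$ and $\kappa\ge1-1/(2s)$, we have $\gamma_*=(1-\kappa)/2$. Taking $\gamma$ close to $\gamma_*$ in (7) then matches Theorem 2 up to an arbitrarily small power of $n$. The usual $n^{-1/2}$ lower bound also holds, by adding a small constant to $m_1$. Hence the minimax exponent is $\min\{1/2,\,s(1-\kappa)\}$ for all $s>s_d$ and $0<\kappa<1$.

*Remark* 3. The rate has a simple interpretation. The indices can be located only to within $(p/n)^{1/2}$, and a link of smoothness $s$ can oscillate at that scale with amplitude $(p/n)^{s/2}$. Matching oscillations in $\pi$ and $m_1$ change $\tau$ by the product of their amplitudes, $(p/n)^s$. This product structure accounts for the exponent $1-1/(2s)$, in place of $1-1/s$ for general smooth functionals.

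*Remark* 4. Assumption 4 cannot be dropped. A short argument at the end of the Appendix shows that, under Assumptions 1–3 alone, the minimax error is at least of order $p/n$, however smooth the links are.

## 4. Discussion

Some cases remain open. The theorems do not decide whether efficiency is possible at $\kappa=1-1/(2s)$. They also do not give the optimal rate for $s\le s_d$. The term $d/4$ in $s_d$ is the known limit even for a given subspace (Robins et al., 2009). The third term, which matters only for $d=3,4,5$, comes from the accuracy of the initial estimator and may be avoidable.

The estimator is designed to establish what is statistically possible. It uses $s$ and $M$, and the number of folds, although bounded, can be large. Steps 2–4 take polynomial time, but Step 1 is an exhaustive search. Any faster initial estimator with the properties stated after Proposition 1 can replace it.

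## Appendix

### Conventions

The positive constants $c$ and $C$ may change between occurrences. Applying Assumption 3 to each column shows that, for any fixed $p\times d$ matrix $\Delta$,
$$|\Delta^{\rm T}X|\le L^2\|\Delta\|\tag{A1}$$
outside an event of negligible probability. The same is true of $|X|\le L^2p^{1/2}$ and $|Z|\le L^2/2$. Whenever these bounds are used in an integral, the integrand has moments bounded by a power of $n$, after normalization by the parameter norms in the asserted inequality. By the Cauchy–Schwarz inequality, the exceptional event then contributes a negligible amount.

### Proof of Proposition 1

For a candidate $(B,\tilde g)$ of any dimension $d'\le\bar d$, put $u_a=\tilde g_a(B^{\rm T}X)-g_a(Z)$. Its loss minus the loss of the true functions is
$$W=\sum_a\{S_au_a^2-2(U_a-S_ag_a)u_a\}.$$
Assumption 2 gives $M^{-1}\sum_a\|u_a\|^2\le EW\le\sum_a\|u_a\|^2$ and $E|W|^l\le l!C^lEW$ for $l\ge2$. By Bernstein's inequality and a union bound, with probability $1-O(1/n)$ every candidate satisfies
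$$|\mathbb PW-EW|\le EW/2+C(\log|\mathcal N_{d'}|+L)/N.$$
The links are bounded and Lipschitz, so $\mathcal N_d$ contains a candidate with $EW\lesssim\delta^2$. The minimizer therefore also has $EW\lesssim\delta^2$. Together with (2), this proves (4).

If $d'<d$, some unit vector in the span of $B_0$ is orthogonal to $B$. Since $p>d$, we can extend $B$ to $d$ orthonormal columns that remain orthogonal to this vector. Then (2) gives $EW\ge M^{-2}$. Hence the minimum of $\mathbb PW$ is at least $c$ for $d'<d$, at most $n^{-c}$ for $d'=d$, and at least $-n^{-c}$ for every $d'$. It follows that $\hat d=d$. ∎

From now on we condition on the first fold and assume (4). The assumptions are invariant under rotation of the columns of $B_0$, so we may take $R=\hat B^{\rm T}B_0$ to be symmetric and nonnegative definite. Its eigenvalues are the cosines of the principal angles between the two subspaces. Thus (4) yields $\|\hat B-B_0\|+\|R-I\|\lesssim\delta$.

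### Properties of the cells

Let $\mu$ be the law of $V$ and put $\mu_j=\mu(C_j)$. For a polynomial $q$ of degree at most $J$, let $|q|_j$ be the Euclidean norm of its coefficients in the monomials of $(v-v_j)/\rho_j$. Then
$$|D^lq(v)|\lesssim h^{-l}|q|_j\qquad(|v-v_j|\le2L\rho_j).\tag{A2}$$

**Lemma A1.** *With probability $1-O(1/n)$ over the second fold:*

(a) *$\mu_j\ge\lambda/3$ for every $j$, and $\mu_j|q|_j^2\lesssim E\{q(V)^21(X\in\mathcal X,V\in C_j)\}$ for every such polynomial;*

(b) *$\sum_j\mu_j\rho_j^{2s}\lesssim b^2$;*

(c) *$\mathrm{pr}(X\notin\mathcal X)\lesssim\lambda$.*

*Proof.* Put $\vartheta=L^2\|\hat B-B_0\|$, so that $\vartheta/h\lesssim\nu$. By (A1), $|V-Z|\le\vartheta$ except with negligible probability, and we may assume this for every unit in the fold.

Let $\mu_N$ be the empirical law of $V$. Balls form a Vapnik–Chervonenkis class. The relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) therefore gives, with probability $1-O(1/n)$,
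$$\mu_N(\mathcal O)\le2\mu(\mathcal O)+CL/N,\qquad\mu(\mathcal O)\le2\mu_N(\mathcal O)+CL/N$$
for all balls $\mathcal O$. Here $L/N=o(\lambda)$.

Suppose that $z\in\Omega$, $|z|\le2L^2$, $|v-z|\le\vartheta$ and $h/2\le\rho\le L^{-3}$. Comparing $\{V\in\mathcal O(v,\rho)\}$ with $\{Z\in\mathcal O(z,\rho\pm2\vartheta)\}$ and using Assumption 3 gives
$$cf(z)\rho^d-n^{-2}\le\mu\{\mathcal O(v,\rho)\}\le Cf(z)\rho^d+n^{-2}.\tag{A3}$$

For (a), let $z_j$ be the true index of the unit that supplies the centre $v_j$. Eligibility and (A3) give $\mu_j\ge\lambda/3$, $f(z_j)\rho_j^d\ge c\lambda$ and $\mu_j\lesssim f(z_j)\rho_j^d$.

The set $E_j=\Omega\cap\mathcal O(z_j,\rho_j/2)$ has volume at least $c\rho_j^d$. For polynomials of degree at most $J$ with unit coefficient norm, the volume of $\{|q|<t\}$ in the unit ball tends to zero with $t$, uniformly by compactness. Hence
$$\int_{E_j}q^2f\ge cf(z_j)\rho_j^d|q|_j^2.$$
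If $Z\in E_j$ and $|V-Z|\le\vartheta$, then $V\in C_j$ and $|q(V)-q(Z)|\le C(\vartheta/h)|q|_j$. This proves (a).

For (b), suppose that $\rho_j>h$. The concentric ball of radius $\rho_j/2$ is not eligible. Otherwise it would have been kept or would have met a kept ball, and in either case ball $j$ would have been rejected. By (A3), $f(z_j)\rho_j^d\le C\lambda$, so $\mu_j\lesssim\lambda$. By disjointness, the number of kept balls of radius $\rho$ is $\lesssim\rho^{-d}$. Summing over the $O(L)$ radii and using $\lambda\le h^d$, we obtain
$$\sum_j\mu_j\rho_j^{2s}\lesssim h^{2s}+\lambda\max(1,h^{2s-d})\lesssim b^2.$$

For (c), all but probability $\lesssim\lambda$ is carried by points with $z\in\Omega$, $|v-z|\le\vartheta$, $|z|\le L^2/2$ and $f(z)\ge\lambda L^{4d+1}$. For such a point, let $\rho$ be the smallest permitted radius with $f(z)\rho^d\ge C_1\lambda$. It exists for large $n$.

If $C_1$ is large, (A3) shows that $\mathcal O(v,\rho/2)$ contains at least $N\lambda$ observed indices. The ball of radius $\rho$ centred at any of them is then eligible. It meets a kept ball, possibly itself, with $\rho_j\le\rho$, so $|v-v_j|\le3\rho$.

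Assumption 3 now gives $f(z)\rho_j^d\ge c\lambda$. By minimality, either $\rho=h$ or $f(z)\rho^d<2^dC_1\lambda$. In both cases $\rho\le C\rho_j$. Thus $|v-v_j|\le L\rho_j$, and $v$ belongs to a cell. ∎

### Proof of Proposition 2

Condition also on the event of Lemma A1, and give the parameter space the norm
$$\|\theta\|^2=\|q\|^2+\|\Delta\|^2,\qquad\|q\|^2=\sum_{a,j}\mu_j|q_{aj}|_j^2.$$
The update (6) is unchanged by separate linear changes of coordinates for $q$ and $\Delta$. We may therefore use orthonormal coordinates for this norm. We write $q_a(V)$ for the piecewise polynomial, set to zero outside $\mathcal X$. Lemma A1 and (A2) give
$$\|q\|\lesssim\sum_a\|q_a(V)\|,\qquad\|D^lq_a(V)\|\lesssim h^{-l}\|q\|.\tag{A4}$$

*The target parameter.* Put $\Delta^*=B_0R^{-1}-\hat B$ and $g_a^*(v)=g_a(Rv)$. Then
$$\hat B^{\rm T}\Delta^*=0,\qquad\|\Delta^*\|\lesssim\delta,\qquad g_a(Z)=g_a^*(V+\Delta^{*{\rm T}}X).$$
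Let $q^*_{aj}$ be the Taylor polynomial of degree $J$ of $g_a^*$ at $v_j$, and let $\theta^*=(q^*,\Delta^*)$. On cell $j$, the Taylor error is at most $C(L\rho_j+|\Delta^{*{\rm T}}X|)^s$. Parts (b) and (c) of Lemma A1 then give
$$\|F_a(\theta^*)-g_a(Z)\|\lesssim b.\tag{A5}$$

In the same way, $q^0_a(V)$ and $q^*_a(V)$ are within $L^2$ distance $\lesssim b$ of $\hat g_a(V)$ and $g^*_a(V)$. The latter two functions are within distance $\lesssim\delta$ of each other, by (4) and Lipschitz continuity. By (A4),
$$\|\theta^0-\theta^*\|\lesssim\epsilon.\tag{A6}$$
Next, (A4), (A6) and the Taylor bound for gradients give
$$\|\nabla q_a^0(V)-\nabla g_a^*(V)\|\lesssim\epsilon/h+\Big(\sum_j\mu_j\rho_j^{2s-2}\Big)^{1/2}+\lambda^{1/2}\lesssim\epsilon/h.$$
Since $\nabla g_a$ is Hölder continuous with exponent $\min(1,s-1)$, it follows that
$$\|\nabla q_a^0(V)-\nabla g_a(Z)\|\lesssim\nu.\tag{A7}$$
All derivatives of $q^0_{aj}$ are bounded by a constant on $\mathcal O(v_j,1)$.

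*The Gram matrix.* Let $\Gamma=\sum_aE(S_a\Lambda_a\Lambda_a^{\rm T})$. By (A4), $\|\Lambda_a^{\rm T}\theta\|\lesssim\|\theta\|$. By (A1) and (A7), $\Lambda_a^{\rm T}\theta$ differs from the sum of $\nabla g_a(Z)^{\rm T}\Delta^{\rm T}X$ and a function of $V$ by a term of norm $\lesssim\nu\|\theta\|$. Applying (3) with $B=\hat B$, and then (A4), gives
$$\|\Delta\|\lesssim\sum_a\|\Lambda_a^{\rm T}\theta\|+\nu\|\theta\|,\qquad\|q\|\lesssim\sum_a\|\Lambda_a^{\rm T}\theta\|+\|\Delta\|.$$
The term $\nu\|\theta\|$ can be absorbed, because $\nu$ decreases polynomially. Since $E(S_a\mid X)\ge1/M$, both $\Gamma$ and $\Gamma^{-1}$ have operator norm $\lesssim1$.

We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Consider $N$ independent and identically distributed nonnegative definite $D\times D$ matrices with mean $\Gamma$ and operator norm at most $K$. With probability at least $1-2De^{-t}$, their average is within
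$$C\{(K\|\Gamma\|_{\rm op}t/N)^{1/2}+Kt/N\}$$
of $\Gamma$ in operator norm. Here $D$ and $K$ are both $\lesssim\lambda^{-1}+p$. Thus, with probability $1-O(1/n)$,
$$\|\hat\Gamma-\Gamma\|_{\rm op}\lesssim\nu,\qquad\|\hat\Gamma^{-1}\|_{\rm op}+\|H\|_{\rm op}\lesssim1.\tag{A8}$$
We condition on the third fold and assume (A8).

*The means.* Taking expectations in (6) gives
$$\bar\theta_{t+1}=\bar\theta_t+H\sum_aE\big[\Lambda_aS_a\{g_a(Z)-F_a(\bar\theta_t)\}\big].\tag{A9}$$
Suppose that $\|\theta-\theta^0\|\lesssim\epsilon$. The derivative of $F_a$ at $\theta$ in direction $\theta'=(q',\Delta')$, minus $\Lambda_a^{\rm T}\theta'$, equals on cell $j$
$$q'_{aj}(v+\Delta^{\rm T}x)-q'_{aj}(v)+\{\nabla q_{aj}(v+\Delta^{\rm T}x)-\nabla q^0_{aj}(v)\}^{\rm T}\Delta'^{\rm T}x.$$
By (A1) and (A2), the first difference has norm $\lesssim\|\Delta\|\|q'\|/h$. The remaining term has norm $\lesssim(\|q-q^0\|/h+\|\Delta\|)\|\Delta'\|$. Integrating along the segment from $\theta^*$ to $\theta$ gives
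$$\|F_a(\theta)-F_a(\theta^*)-\Lambda_a^{\rm T}(\theta-\theta^*)\|\lesssim\nu\|\theta-\theta^*\|.\tag{A10}$$

Put $y_t=\bar\theta_t-\theta^*$. If $\|y_t\|\lesssim\epsilon$, then (A5) and (A10) show that the sum in (A9) equals $-\Gamma y_t$ plus a vector of norm $\lesssim\nu\|y_t\|+b$. The definition of $H$ and (A8) give
$$\|y_{t+1,\Delta}\|\lesssim\nu\|y_t\|+b,\qquad\|y_{t+1,q}\|\lesssim\|y_{t,\Delta}\|+\nu\|y_t\|+b.$$
The number of steps is bounded, so induction from (A6) gives $\|y_t\|\lesssim\epsilon$ for all $t\le t_0$. Applying the two inequalities twice gives $\|y_{t+2}\|\lesssim\nu\|y_t\|+b$. Therefore $\|y_{t_0}\|\lesssim n^{-1/2}+b\lesssim b$, and (A5) and (A10) prove (i).

We also need a bound within each cell. The matrix $\hat\Gamma_{qq}$ is block diagonal over $(a,j)$. In the unnormalized monomial coordinates, (A8) shows that the inverse of block $(a,j)$ has norm $\lesssim1/\mu_j$. By (A1) and (A2), the corresponding block of the sum in (A9) has norm $\lesssim\mu_j(1+|\bar q_{t,aj}|_j)$. Since $|q^0_{aj}|_j\le C$, induction gives
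$$\max_{a,j}|\bar q_{t,aj}|_j\lesssim1\qquad(t\le t_0).\tag{A11}$$

*The variances.* We show by induction that the covariance matrix of a draw of level $t$ has operator norm $\lesssim1/n$. This is trivial for $t=0$. Assume it at level $t$. We first prove (ii) and (iii) for a fit of that level.

Suppress the indices $t$, $a$ and $j$, and put $\zeta_i=\Delta^{(i){\rm T}}x$ and $\bar\zeta=\bar\Delta^{\rm T}x$. Telescoping (5) expresses $\hat F(x)-E\hat F(x)$ as a fixed linear combination of the terms
$$\begin{aligned}A_l&=D^l(q^{(0)}-\bar q)(v)[\zeta_1,\ldots,\zeta_l]&&(0\le l\le J),\\A_{li}&=D^l\bar q(v)[\bar\zeta,\ldots,\bar\zeta,\zeta_i-\bar\zeta,\zeta_{i+1},\ldots,\zeta_l]&&(1\le i\le l\le J).\end{aligned}$$
Let $\mathcal X_t=\{x\in\mathcal X:|\bar\zeta|\le L^2\|\bar\Delta\|\}$. On this set, the induction hypothesis, (A2) and (A11) give
$$E|\zeta_i-\bar\zeta|^2\lesssim\frac pn,\qquad E|\zeta_i|^2\lesssim\epsilon^2,\qquad E|D^l(q^{(0)}-\bar q)(v)|^2\lesssim\frac{h^{-2l}}{n\lambda},\qquad|D^l\bar q(v)|\lesssim h^{-l}.$$
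The draws are independent, so
$$EA_l^2\lesssim\frac{(\epsilon/h)^{2l}}{n\lambda}\lesssim\nu^2,\qquad EA_{li}^2\lesssim(\epsilon/h)^{2l-2}\frac p{nh^2}\lesssim\nu^2.$$
Also, $|E\hat F(x)|\lesssim1$ on $\mathcal X_t$ by (A11). The set $\mathcal X\setminus\mathcal X_t$ has negligible probability, and the same calculation gives $E\hat F(x)^2\le n^C$ there. This proves (iii).

For (ii), the Cauchy–Schwarz inequality and (iii) allow us to assume that $u$ vanishes outside $\mathcal X_t$. Given the other draws, $\langle u,A_l\rangle$ is linear in the centred vector $q^{(0)}-\bar q$. By the induction hypothesis and (A4), its conditional second moment is
$$\lesssim\frac1n\sup_{\|q'\|=1}\big\langle u,D^lq'[\zeta_1,\ldots,\zeta_l]\big\rangle^2\lesssim\frac{h^{-2l}}n\Big\|u\prod_{i\le l}|\zeta_i|\Big\|^2.$$
The expectation of the right-hand side is $\lesssim(\epsilon/h)^{2l}\|u\|^2/n$.

Similarly, $\langle u,A_{li}\rangle$ is linear in $\Delta^{(i)}-\bar\Delta$. Let $W$ be the product of the norms of the other $l-1$ arguments of $A_{li}$. The conditional second moment is
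$$\lesssim\frac1n\|uW\|^2\sup_{\|\Delta'\|=1}\big\|\,|D^l\bar q(V)|\,|\Delta'^{\rm T}X|\,\big\|^2\lesssim\frac1n\|uW\|^2(1+\epsilon h^{-l})^2.$$
The last step uses (A1), (A4), $\|\bar q-q^0\|\lesssim\epsilon$ and the bounded derivatives of $q^0$. Since $EW(x)^2\lesssim\epsilon^{2l-2}$ on $\mathcal X_t$, the expectation is $\lesssim\|u\|^2/n$. This proves (ii).

It remains to pass to level $t+1$. For a unit vector $y$, consider
$$\sum_a\mathbb P\{y^{\rm T}\Lambda_a(U_a-S_a\hat F_a)\}.$$
Given the fit, its mean is a constant minus $\sum_a\langle E(S_a\mid X)y^{\rm T}\Lambda_a,\hat F_a\rangle$, which has variance $\lesssim1/n$ by (ii). Its expected conditional variance is at most
$$\frac CN\sum_aE\{(y^{\rm T}\Lambda_a)^2(U_a^2+\hat F_a^2)\}\lesssim\frac1n,$$
by Assumption 2 and (iii). Equations (6) and (A8) complete the induction. ∎

### Proof of Theorem 1

Condition on the event of Proposition 2, and let $\mathbb P$ now denote the average over the observations outside the folds. Fix an arm, and write $S$, $m$ and $w$ for $T^{[k]}$, $m_k$ and $w_k$. Up to sign, its contribution to $\hat\chi-\chi$ is
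$$(1-Sw)(\hat m-m)+S(Y-m)(\hat w-w)-S(\hat w-w)(\hat m-m).\tag{A12}$$
Proposition 2 gives $E\|\hat m-m\|^2+E\|\hat w-w\|^2\lesssim\nu^2$. The first two terms of (A12) therefore have second moments $\lesssim\nu^2$. So does the third, by (iii) and the independence of the two fits. Thus
$$E(\hat\chi-\chi)^2\lesssim\nu^2.\tag{A13}$$
It follows that the sample average of (A12) differs from its mean given the fits by a term with second moment $\lesssim\nu^2/n$.

The mean given the fits is $-\langle(\hat w-w)/w,\hat m-m\rangle$. With $\bar m=E\hat m$ and $\bar w=E\hat w$, this inner product equals
$$\Big\langle\frac{\bar w-w}w,\bar m-m\Big\rangle+\Big\langle\frac{\hat w-w}w,\hat m-\bar m\Big\rangle+\Big\langle\hat w-\bar w,\frac{\bar m-m}w\Big\rangle.$$
The first term is $\lesssim b^2$ in absolute value, by (i). By (ii) and independence, the other two have second moments $\lesssim\nu^2/n$. Hence
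$$E(\hat\tau-\mathbb P\chi)^2\lesssim b^4+\nu^2/n.$$
Here $b^2\le2n^{-2s\gamma}+2n^{-\xi}$ with $\xi>1/2$, and $\nu$ decreases polynomially. Moreover, $\mathbb P\chi-n^{-1}\sum_i\chi_i$ has unconditional mean zero and variance $O\{1/(nL)\}$. This proves the expansion in (7).

Assumption 2 bounds the fourth moment of $\chi$ uniformly. Together with (A13), this proves the consistency of $\hat\sigma^2$.

Finally, $\gamma_*>1/(4s)$ is equivalent to the three inequalities
$$\kappa<1-1/(2s),\qquad4s^2-2s>d,\qquad4s>d,$$
all of which hold under the further conditions of the theorem. For $\gamma>1/(4s)$ the remainder in (7) is $o_{\rm p}(n^{-1/2})$, and the Berry–Esseen theorem gives the uniform normal limit. ∎

### Proof of Theorem 2

*Construction.* Let $X\sim N(0,I)$, $p'=p-d$ and $r^2=c_0p'/n$, where $c_0>0$ is a small constant. Let $e_1,\ldots,e_p$ be the standard basis. For $\eta\in\{-1,1\}^{p'}$, define
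$$\beta_\eta=(1-r^2)^{1/2}e_1+rp'^{-1/2}\sum_{i=1}^{p'}\eta_ie_{d+i},\qquad B_\eta=(\beta_\eta,e_2,\ldots,e_d).$$
Fix a nonzero infinitely differentiable function $\psi$ with values in $[0,1/4]$ and support in $(2,3)$. Put $\omega=n^{\varepsilon/(4s)}/r$ and $\alpha=\omega^{-s}$, and let
$$G(z)=\psi(-z_1)\prod_{i=2}^d\cos z_i,\qquad u_\eta(x)=\alpha\psi(\beta_\eta^{\rm T}x)\cos(\omega\beta_\eta^{\rm T}x).$$
Given $X=x$, let $T$, $Y(0)$ and $Y(1)$ be independent Bernoulli variables with means
$$\pi=\frac{1+u}2,\qquad m_0=\frac12+G(B_\eta^{\rm T}x),\qquad m_1=\frac1{2(1+u)}.\tag{A14}$$
The null laws have $u=0$ and the alternatives have $u=u_\eta$. In both cases $\eta$ has the uniform prior $\Pi$.

*Membership in $\mathcal P$.* Since $\alpha\omega^s=1$, the links have bounded Hölder norms. Assumptions 1–3 therefore hold for large $M$. We verify Assumption 4 using $m_0$ alone.

The matrix $K=E\{G(Z)(ZZ^{\rm T}-I)\}=E\nabla^2G(Z)$ is diagonal and nonsingular, with one positive and $d-1$ negative entries. Put $P=BB^{\rm T}$, $\tilde K=B_\eta KB_\eta^{\rm T}$ and $W=\tilde K-P\tilde KP$. The variable $X^{\rm T}WX-\mathrm{tr}\,W$ has conditional mean zero given $B^{\rm T}X$. Its variance is $2\|W\|^2$ and its covariance with $G(Z)$ is $\|W\|^2$, where $\|W\|$ is the Frobenius norm. By the Cauchy–Schwarz inequality,
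$$E\,\mathrm{var}\{G(Z)\mid B^{\rm T}X\}\ge\|W\|^2/2\ge\|(I-P)\tilde K\|^2/2\ge c\|(I-P)B_\eta\|^2.$$
This is (2).

Since $K=E\{\nabla G(Z)Z^{\rm T}\}$, the matrix $E\{\nabla G(Z)\nabla G(Z)^{\rm T}\}$ is nonsingular. If $B^{\rm T}\Delta=0$, then $\Delta^{\rm T}X$ is independent of $B^{\rm T}X$, so
$$E\,\mathrm{var}\{\nabla G(B^{\rm T}X)^{\rm T}\Delta^{\rm T}X\mid B^{\rm T}X\}\ge c\|\Delta\|^2.$$
Replacing $\nabla G(B^{\rm T}X)$ by $\nabla G(Z)$ changes the variable by at most $C\|B-B_\eta\|\|\Delta\|$ in $L^2$. Thus (3) holds for large $M$.

*Separation.* By rotational invariance, $\tau$ does not depend on $\eta$ under either hypothesis. The difference between its two values is
$$\frac12\Big\{E\Big(\frac{u_\eta^2}{1+u_\eta}\Big)-Eu_\eta\Big\}.$$
We have $Eu_\eta^2\ge c\alpha^2$, and repeated integration by parts shows that $Eu_\eta$ is negligible. The difference is therefore at least $c\alpha^2$, which exceeds $2n^{-s(1-\kappa)-\varepsilon}$ for large $n$. It suffices to prove that the total variation distance between the two mixtures tends to zero.

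*Separating the two sources of information.* Replace $G(B_\eta^{\rm T}x)$ by $G(B_\eta^{\rm T}x)1(x_1\le0)$, and replace $u_\eta$ by $\tilde u_\eta=u_\eta1(x_1>0)$. These functions change only on a set of probability at most $2\exp(-2/r^2)$. The law of the sample thus changes negligibly in total variation, and we work with the modified laws.

Condition on which units have $X_1\le0$, and let $\mathcal D$ denote their data. The joint law of $(\eta,\mathcal D)$ is the same under both hypotheses. Under the null, the remaining units have a law that does not involve $\eta$.

For one remaining unit, the likelihood ratio of (A14) to the null is $1$, $1+2u$ or $1-u$ according as $(T,Y)=(1,1)$, $(T,Y)=(1,0)$ or $T=0$. The product of the ratios for two perturbations $u$ and $u'$ therefore has null conditional mean
$$1+\tfrac32u(X)u'(X).\tag{A15}$$
Given $\mathcal D$, the likelihood ratio of the two mixtures consequently has second moment at most
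$$\iint\exp\big(3n|\langle\tilde u_\eta,\tilde u_{\eta'}\rangle|\big)\,{\rm d}\Pi(\eta\mid\mathcal D)\,{\rm d}\Pi(\eta'\mid\mathcal D).\tag{A16}$$

*Distant pairs.* Call a pair close if $\eta^{\rm T}\eta'>p'/2$, and distant otherwise. For a distant pair, the conditional law of $\beta_\eta^{\rm T}X$ given $\beta_{\eta'}^{\rm T}X$ is normal with variance between $r^2/2$ and $1$. Integrating by parts $l$ times gives
$$|E(u_\eta\mid\beta_{\eta'}^{\rm T}X)|\le C_l\alpha(\omega r)^{-l}.$$
Since $\omega r$ is a positive power of $n$, the inner product $\langle\tilde u_\eta,\tilde u_{\eta'}\rangle$ is negligible. Distant pairs contribute at most $1+o(1)$ to (A16).

*Close pairs.* Hoeffding's inequality bounds the prior probability of a close pair by $e^{-p'/8}$. Let $\ell_\eta$ be the likelihood ratio of $\mathcal D$ relative to the modified law with basis $(e_1,\ldots,e_d)$, and let $E_*$ denote expectation under that law. The function $G$ is Lipschitz, $|\beta_\eta-e_1|\le2r$, and the Bernoulli means lie in $[1/4,3/4]$. Hence, for small enough $c_0$,
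$$E_*(\ell_\eta\ell_{\eta'})\le(1+Cr^2)^n\le e^{p'/32}.$$

Put $\bar\ell=\int\ell_\eta\,{\rm d}\Pi$, and let $Q(\mathcal D)$ be the probability that two independent posterior draws are close. Under the marginal law of $\mathcal D$, we have $\mathrm{pr}(\bar\ell<e^{-p'/32})\le e^{-p'/32}$ and
$$E\{Q(\mathcal D)1(\bar\ell\ge e^{-p'/32})\}\le e^{p'/32}\iint_{\rm close}E_*(\ell_\eta\ell_{\eta'})\,{\rm d}\Pi\,{\rm d}\Pi\le e^{-p'/16}.$$
By Markov's inequality, $Q(\mathcal D)\le e^{-p'/32}$ with probability tending to one. The integrand in (A16) is at most $\exp(3n\alpha^2)$, and $n\alpha^2=o(p')$ because $s>1$. Close pairs therefore contribute $o_{\rm p}(1)$.

The conditional chi-squared divergence thus tends to zero in probability. Conditional total variation is bounded by one, so the total variation distance between the mixtures also tends to zero. ∎

### Proof of the statement in Remark 4

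In (A14), take $G=0$ and $u(x)=\alpha\{\cos(\beta^{\rm T}x)-e^{-1/2}\}$, where $\alpha^2=p/(6n)$ and $\beta$ is uniform on $\{-p^{-1/2},p^{-1/2}\}^p$. These laws satisfy Assumptions 1–3 for large $M$. Since $Eu=0$, the value of $\tau$ exceeds its value at $u=0$ by at least $cp/n$.

For two directions,
$$\langle u,u'\rangle=\alpha^2e^{-1}\{\cosh(\beta^{\rm T}\beta')-1\}\le\alpha^2(\beta^{\rm T}\beta')^2.$$
The variable $\beta^{\rm T}\beta'$ is sub-Gaussian with variance parameter $1/p$. By (A15), the likelihood ratio of the mixture to the law with $u=0$ has second moment at most $E\exp\{p(\beta^{\rm T}\beta')^2/4\}\le2^{1/2}$. By the Cauchy–Schwarz inequality, the sum of the error probabilities of any test is then bounded away from zero. ∎
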